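\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\EE}{\mathcal E}
\newcommand{\TT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Converse commutation principles on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small
\textbf{Abstract}.
The commutation principle of Jeong and Sossa says that a point $x$ which optimizes a strictly convex spectral norm of $a-x$ over a weakly spectral set operator commutes with $a$. For generic $a$, the residuals $a-x$ produced by different norms therefore commute with one another. This last property makes sense for any set, and we ask which sets have it. In a simple Euclidean Jordan algebra of rank at least three, fix two Schatten norms with exponents $1<p<q<\infty$. We prove that a compact set is a translate of a spectral set if and only if every $a$ has a $p$-nearest, a $q$-nearest and a $p$-farthest point whose residuals operator commute. The farthest point is not needed if the set is convex or is a connected analytic submanifold. The statement fails in rank two. In an arbitrary algebra, testing with all strongly convex spectral functions, we describe all closed convex sets with commuting residuals by means of isoparametric foliations. This follows from a similar converse for nonsmooth convex objectives with spectral regularizers.

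\bigskip
{\it Mathematics Subject Classification}: 17C20, 49J52, 41A65, 53C40, 90C25

{\it Keywords}: Euclidean Jordan algebra, commutation principle, spectral set, nonsmooth analysis, Gleason's theorem, isoparametric submanifold.
}\end{quote}

\section{Introduction}

Commutation principles explain why many variational problems on a Euclidean Jordan algebra $\VV$ of rank $n$ are problems on $\R^n$ in disguise (see Section\,\ref{sec:pre} for the terminology). The first one is due to Ram\'irez, Seeger and Sossa \cite{RSS}, and Gowda and Jeong \cite{GJ} extended it to weakly spectral sets. Jeong and Sossa \cite{JS} removed the smoothness assumption and deduced the following result.

\begin{theorem}[{\cite[Theorem 5]{JS}}]\label{th:JS}
Let $\EE\subseteq\VV$ be weakly spectral, let $a\in\VV$, and let $F$ be a strictly convex spectral function or a strictly convex spectral norm. Every local minimizer or maximizer of
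\begin{equation}\label{shifted}
x\in\EE\mapsto F(a-x)
\end{equation}
operator commutes with $a$.
\end{theorem}

We call $a-x$ the \emph{residual} of an optimizer $x$. The optimizer usually depends on $F$. Theorem\,\ref{th:JS} is useful because, for $a$ with distinct eigenvalues, one Jordan frame diagonalizes all the residuals, so that only $n$ real unknowns remain. This paper asks how far such a reduction can reach. Suppose that $\EE$ is any set, with no symmetry given, and that for each $a$ the residuals can be diagonalized together in some frame. The frame may depend on $a$ and $\EE$ in an arbitrary way. What can $\EE$ be?

\begin{example}\label{ex:intro}
Let $\EE=c+S$ with $S$ spectral. The optimizers of \eqref{shifted} need not commute with $a$, but the residuals commute with $a-c$. Hence a converse must recover the unknown center $c$. There are also examples of a different nature. For a half-space $\{x:\ip{w}{x}\le0\}$, the residuals of all minimizers are polynomials in $w$. In a simple algebra of rank two, every closed convex set of traceless elements has the same minimizer for all $F$.
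\end{example}

\begin{example}
Let $\Theta$ be convex and possibly nonsmooth, and consider the problem
\begin{equation}\label{reg}
\operatorname*{minimize}_{v\in\VV}\;\;\Theta(v)-\ip{a}{v}+F(v)
\end{equation}
with a spectral regularizer $F$. Under a qualification condition, a solution operator commutes with a subgradient of $\Theta-\ip{a}{\cdot}$ at that solution \cite[Theorem 4]{JS}. In general this does not supply a frame in advance. A frame that serves all $F$ is known when $\Theta$ is linear plus spectral \cite{Gowda}. One would like to know whether other objectives have such a frame.
\end{example}

Earlier work assumes the symmetry and derives the reduction. Massey, Rios and Sossa \cite{MRS} extended Theorem\,\ref{th:JS} to strictly Schur-convex $F$, and Wang \cite{Wang} gave a Lie-algebraic reduction of nearness problems over invariant sets. Noferini and Poloni \cite{NP} study sets of matrices in which one point is nearest for all unitarily invariant norms, and Schoot Uiterkamp \cite{SU} relates a similar property in $\R^n$ to submodularity. There the residuals coincide. That is far more restrictive than commuting, and it fails for most spectral sets. We know of no earlier result that derives the symmetry from commuting residuals.

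Our results are the following.
\begin{itemize}
\item[-] Let $\VV$ be simple with $n\ge3$. Theorem\,\ref{th:compact} shows that a compact set is a translate of a spectral set exactly when three residuals can be chosen to commute for every $a$: those of nearest points in two Schatten norms and that of a farthest point. No convexity, connectedness or regularity is assumed. For compact convex sets and compact connected analytic submanifolds, the two nearest points suffice (Corollary\,\ref{cor:near}).

\item[-] Let $\VV$ be arbitrary. Theorem\,\ref{th:sets} describes all closed convex sets, bounded or not, whose residuals commute for all strongly convex spectral functions. Such a set is the closed sum of a subspace, a translate of a union of isoparametric leaves, and arbitrary convex sets lying in the factors where the leaves are spheres. This accounts for all the convex sets in Example\,\ref{ex:intro}.

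\item[-] Theorem\,\ref{th:fun} answers the question about \eqref{reg} for every closed convex $\Theta$ whose domain has a linear subspace as its affine hull. In particular, suppose that $\VV$ is simple, $n\ge 3$, and $\dom\Theta$ has interior points. Then, for every $a$, one frame serves all strongly convex $F$ if and only if $\Theta$ is linear plus spectral (Corollary\,\ref{cor:simple}).
\end{itemize}
The last two results use an infinite family of test functions. We do not know whether two Schatten norms suffice for unbounded convex sets.

The threshold $n\ge3$ is that of Gleason's theorem \cite{Gleason}, extended to Jordan algebras by Bunce and Wright \cite{BW}. Indeed, the center $c$ comes from a version of that theorem on isoparametric submanifolds, Proposition\,\ref{pr:rigid}. A similar exception in rank two occurs in Besnard's classification of the cones of Hermitian matrices that are stable under increasing functions \cite{Besnard}.

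Section\,\ref{sec:pre} collects background material and introduces the foliations. Section\,\ref{sec:compact} proves the rigidity result and treats compact sets. Section\,\ref{sec:convex} treats convex functions and closed convex sets. Two geometric proofs are deferred to the Appendix.

\section{Notation and background}\label{sec:pre}

The support function of a set $C$ is $h_C(v):=\sup_{x\in C}\ip{v}{x}$. We write $\overline C$ for the closure of $C$ and $P_\WW$ for the orthogonal projection onto a subspace $\WW$.

\subsection{Tools from convex and nonsmooth analysis}

Let $\Theta$ be a closed proper convex function on a Euclidean space, and suppose that the interior $D$ of its domain is nonempty.
\begin{itemize}
\item[(C1)] $\Theta$ is locally Lipschitz and almost everywhere differentiable on $D$. Subgradients at points tending to a point of differentiability converge to the gradient there. The values of $\Theta$ on $\overline D$ are the limits of its values along segments issuing from any point of $D$ \cite[Sections 7, 10, 24, 25]{Rock}.
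\item[(C2)] As $t\to\infty$, the minimizer of $\Theta+\frac t2\norm{\cdot-r}^2$ converges to the projection of $r$ onto $\overline D$ \cite[Th\'eor\`eme 2.2]{Brezis}.
\item[(C3)] Call a boundary point of $\overline D$ \emph{smooth} if it has only one outer unit normal. Smooth points are dense in the boundary. The normal cone at any boundary point is the closed convex cone generated by the limits of unit normals at smooth points tending to it. (Apply \cite[Theorems 25.5, 25.6]{Rock} to a gauge of $\overline D$.)
\end{itemize}
A family of vector fields on a connected manifold $U$ is \emph{bracket generating} if its members and their iterated Lie brackets span every tangent space.
\begin{itemize}
\item[(C4)] A family of real analytic vector fields is bracket generating if and only if any two points of $U$ are joined by a chain of integral curves of the family (Rashevskii--Chow and Nagano; see \cite[Chapter 5]{AS}).
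\item[(C5)] If a smooth vector field is orthogonal to every Fr\'echet normal of a closed subset of $U$, then its integral curves that meet this subset stay in it \cite[Th\'eor\`eme 2.1]{Bony}.
\end{itemize}

\subsection{Euclidean Jordan algebras}

Our reference is \cite{FK}. The algebra $\VV$ has rank $n$, unit $e$ and inner product $\ip{x}{y}=\tr(x\circ y)$. The eigenvalues of $x$ are $\lambda_1(x)\ge\dots\ge\lambda_n(x)$. A set or function is \emph{spectral} if it depends only on $\lambda(x)$, and \emph{weakly spectral} if it is invariant under automorphisms. If $\VV$ is simple, the identity component of $\operatorname{Aut}(\VV)$ acts transitively on each \emph{orbit} $[x]:=\{y:\lambda(y)=\lambda(x)\}$, and the two notions agree.

Put $L_xy:=x\circ y$. Elements $x,y$ \emph{operator commute} if $[L_x,L_y]=0$ or, equivalently, if they are diagonal in a common Jordan frame. They \emph{strongly} operator commute if the frame can be ordered so that both lists of coefficients are nonincreasing. From now on, ``commute'' means ``operator commute''.

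Each $v\in\VV$ can be written uniquely as $v=\sum_i\mu_i(v)f_i(v)$, with $\mu_1(v)>\mu_2(v)>\cdots$ and nonzero orthogonal idempotents $f_i(v)$ summing to $e$. We set
\[ A_v:=\operatorname{span}\{f_1(v),f_2(v),\dots\}=\operatorname{span}\{e,v,v^2,\dots\}. \]
If $v$ has $n$ distinct eigenvalues, then $A_v$ is the set of elements that commute with $v$.

For $t>0$, let $v^{[t]}:=\sum_i\operatorname{sgn}(\mu_i)|\mu_i|^tf_i$. For $1<p<\infty$, the Schatten norm $\norm{v}_p:=\norm{\lambda(v)}_p$ is strictly convex. It is differentiable at each $v\ne0$, with gradient a positive multiple of $v^{[p-1]}$ \cite{Baes}.

Let $\TT$ be the class of functions $F(v)=\sum_i\varphi(\lambda_i(v))$, where $\varphi'$ is a strictly increasing continuous function on $\R$ made of finitely many affine pieces. These spectral functions are strongly convex, and $\nabla F(v)=\sum_i\varphi'(\mu_i)f_i$. The class $\TT$ contains $\frac12\norm{\cdot}^2$ and is closed under positive multiples and Fenchel conjugation \cite{Baes}.

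\subsection{Admissible subspaces and their leaves}\label{sec:leaves}

Let $\WW$ be a linear subspace of $\VV$, and let $s$ be the largest number of distinct eigenvalues of an element of $\WW$. The elements of $\WW$ attaining $s$ are called \emph{generic}. They form the complement of a proper algebraic subset of $\WW$. For generic $v$ we have
\begin{equation}\label{central}
Z_v:=\WW\cap A_v=\{z\in\WW: z\text{ commutes with }v\}.
\end{equation}
Indeed, if $z\in\WW\setminus A_v$ commuted with $v$, then $v+\epsilon z$ would have more than $s$ distinct eigenvalues for small $\epsilon>0$.

\begin{definition}
The subspace $\WW$ is \emph{admissible} if $P_\WW(v^k)$ commutes with $v$ for all $v\in\WW$ and all integers $k\ge0$.
\end{definition}

For instance, subalgebras are admissible, and so are subspaces of pairwise commuting elements. Let $\WW$ be admissible and fix a generic $u\in\WW$. Put $Z:=Z_u$, and let $M$ be the connected component of $u$ in $\WW\cap[u]$. For $w=\sum_iw_if_i(u)\in Z$ and $m\in M$, put
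\[ w(m):=\sum_{i=1}^s w_if_i(m). \]
The differential of the map $m\mapsto w(m)$ is denoted by $dw$. The next result is proved in the Appendix.

\begin{proposition}\label{pr:iso}
$M$ is a compact real analytic submanifold of $\WW$, and its normal space at $m$ is $Z_m=\{w(m):w\in Z\}$. There is an orthogonal decomposition $TM=\bigoplus_\alpha H_\alpha$ into nonzero analytic subbundles, indexed by distinct linear forms $\alpha$ on $Z$ with $\alpha(u)=1$, such that
\begin{equation}\label{dw}
dw(X)=\alpha(w)X\quad\text{for all }w\in Z,\ X\in H_\alpha.
\end{equation}
\end{proposition}

We call the forms $\alpha$ \emph{roots}. No two of them are proportional. Proposition\,\ref{pr:iso} says that $M$ is \emph{isoparametric}: its normal bundle is spanned by parallel fields with constant principal curvatures. We use the following facts from Terng's theory \cite{Terng85,Terng86}; see also \cite[Chapters 6 and 8]{PT}.

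\begin{itemize}
\item[(L1)] If $X,Y$ are sections of $H_\alpha$, so is the covariant derivative $\nabla_XY$. The integral manifolds of $H_\alpha$, called \emph{$\alpha$-spheres}, are round spheres of radius $1/\norm{\alpha}$.

\item[(L2)] The orthogonal reflections $R_\alpha$ of $Z$ in the hyperplanes $\ker\alpha$ generate a finite group $G$, which permutes these hyperplanes. The point $\iota_\alpha(m):=(R_\alpha u)(m)$ is the antipode of $m$ in its $\alpha$-sphere, and $w(\iota_\alpha(m))=(R_\alpha w)(m)$.

\item[(L3)] Let $G_1,\dots,G_l$ be the irreducible factors of $G$. There is an orthogonal splitting $\WW=\WW_0\oplus\dots\oplus\WW_l$, with projections $\pi_j$, such that
$M=\{\pi_0u\}\times M_1\times\dots\times M_l$.
Here $M_j$ is isoparametric with group $G_j$ and has affine hull $\WW_j$. Each $H_\alpha$ is tangent to one factor.

\item[(L4)] Let $\Gamma:=\{w\in Z:\alpha(w)>0\text{ for all }\alpha\}$. Every element of $\WW$ equals $w(m)$ for some $m\in M$ and a unique $w\in\overline\Gamma$. The map $(m,w)\mapsto w(m)$ is a diffeomorphism from $M\times\Gamma$ onto an open subset of $\WW$ of full measure. Moreover,
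\begin{equation}\label{fan}
\ip{b(m)}{w(m')}\le\ip{b(m)}{w(m)}=\ip{b}{w}\quad\text{for } b,w\in\overline\Gamma,\ m,m'\in M.
\end{equation}
\end{itemize}

The sets $\{w(m):m\in M\}$ are the \emph{leaves} of $\WW$. Spectral functions are constant on them. We call $\WW_j$ a \emph{round factor} if $G_j$ has order two, and we let $J$ be the set of such indices $j$. For $j\in J$, the manifold $M_j$ is a sphere about the origin of $\WW_j$, and $\dim\WW_j\ge2$. With $\nu_j:=\pi_ju/\norm{\pi_ju}\in Z$, we then have
\begin{equation}\label{round}
\pi_jw(m)=\ip{w}{\nu_j}\,\nu_j(m),\qquad \nu_j(m)=\pi_jm/\norm{\pi_jm},
\end{equation}
and $\ip{w}{\nu_j}>0$ on $\Gamma$. The sum of the spaces $\WW_j$ with $j\ge1$ and $j\notin J$ is denoted by $\WW'$.

\begin{example}\label{ex:V}
Let $\WW=\VV$. The leaves are the products of orbits of the simple ideals. A simple ideal of rank $k\ge2$ contributes its traceless part as a factor $\WW_j$, and $G_j$ is the symmetric group on $k$ letters. Thus the round factors come exactly from the simple ideals of rank two.
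\end{example}

The following lemma is the reason why round factors are exceptional. The underlying connectivity property goes back to Heintze and Liu \cite{HL}. A short proof is given in the Appendix.

\begin{lemma}\label{lem:bracket}
Let $j\ge1$ and $j\notin J$. Let $\Pi$ be either the set of simple roots of $G_j$, or the set of all roots of $G_j$ except one. Then the sections of the bundles $H_\alpha$, $\alpha\in\Pi$, are bracket generating on $M_j$.
\end{lemma}

\section{The converse principle for compact sets}\label{sec:compact}

We begin with the rigidity result that produces the center $c$. When $\WW=\VV$ is simple, it is a form of Gleason's theorem for continuous frame functions. The proof uses Codazzi tensors that commute with the shape operators, in the sense of Dajczer and Tojeiro \cite{DT}.

For $j\in J$, let $D_j\subseteq\WW_j$ be a nonempty open convex cone, possibly all of $\WW_j$. Then
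\begin{equation}\label{Omega}
\Omega:=\{m\in M:\pi_jm\in D_j\text{ for all }j\in J\}
\end{equation}
is a connected open subset of $M$, and it is a product with respect to (L3).

\begin{proposition}\label{pr:rigid}
Let $\WW$ be admissible and let $y$ be a locally bounded measurable tangent vector field on $\Omega$. Let $Q\subseteq\Gamma$ span $Z$. Suppose that for each $w\in Q$ there is a locally Lipschitz function $\rho_w$ on $\Omega$ with
\[ d\rho_w=\ip{y}{dw}\quad\text{almost everywhere.} \]
Then there are $c\in\WW'$ and positively homogeneous functions $h_j:D_j\to\R$, $j\in J$, such that, with
\begin{equation}\label{ell}
\ell(v):=\ip{c}{v}+\sum_{j\in J}h_j(\pi_jv),
\end{equation}
the function $m\mapsto\rho_w(m)-\ell(w(m))$ is constant on $\Omega$ for every $w\in Q$.
\end{proposition}

\begin{proof}
Choose a basis of $Z$ in $Q$ and extend $w\mapsto\rho_w$ linearly from this basis to $Z$. This changes the given functions only by constants. Define $x:\Omega\to\WW$ by requiring that its tangential part be $y$ and that $\ip{x(m)}{w(m)}=\rho_w(m)$ for all $w\in Z$. We differentiate $x$ in the sense of distributions. This is legitimate because all identities below are linear in $x$ with smooth coefficients.

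Since $d\rho_w=\ip{x}{dw}$, the Leibniz rule gives $\ip{dx}{w}=0$ for all $w\in Z$. Thus $B:=dx$ maps $TM$ into itself. Take the exterior derivative of $\ip{dx}{w}=0$. For sections $X$ of $H_\alpha$ and $Y$ of $H_\beta$, \eqref{dw} gives
\[ \beta(w)\ip{BX}{Y}=\alpha(w)\ip{BY}{X}\quad\text{for all }w\in Z. \]
Distinct roots are not proportional, so $B$ is symmetric and preserves each $H_\alpha$. By (L3), $\pi_0x$ is constant and $\pi_jx$ depends only on $\pi_jm$. Now
\[ \rho_w(m)=\sum_{j=0}^l\ip{\pi_jx}{\pi_jw(m)}. \]
The term with $j=0$ is constant. By \eqref{round}, a term with $j\in J$ equals $\ip{w}{\nu_j}\rho_{\nu_j}(m)$, which has the form $h_j(\pi_jw(m))$ for $w\in\Gamma$. For the other indices it suffices to show that $\pi_jx(m)=c_j+z_j(m)$ with $c_j\in\WW_j$ and $z_j\in Z$, because $\ip{z_j(m)}{w(m)}$ is constant. We may therefore work on one such factor $M_j$ and write $x$ for $\pi_jx$.

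Let $B_\beta$ be the restriction of $B$ to $H_\beta$. We claim that $\tr B_\beta$ is constant. The tangential part of $d(dx)=0$ is the Codazzi equation $(\nabla_XB)Y=(\nabla_YB)X$. For sections $X$ of $H_\alpha$ and $Y$ of $H_\beta$ with $\alpha\ne\beta$, it gives
\[ \ip{(\nabla_XB)Y}{Y}=\ip{(\nabla_YB)X}{Y}=-\ip{BX}{\nabla_YY}+\ip{X}{\nabla_Y(BY)}=0, \]
where the last equality follows from (L1). If $Y_1,\dots,Y_k$ is a local orthonormal frame of $H_\beta$, we obtain
\[ X(\tr B_\beta)=2\sum_{i,i'}\ip{BY_i}{Y_{i'}}\ip{Y_{i'}}{\nabla_XY_i}=0, \]
since the first factor is symmetric in $i,i'$ and the second is skew-symmetric. So $\tr B_\beta$ is annihilated by the sections of all $H_\alpha$ with $\alpha\neq\beta$, and hence by their brackets. Lemma\,\ref{lem:bracket} proves the claim. Write $\tr B_\beta=k\,b_\beta$.

Next we show that $B_\beta=b_\beta I$. Write $\beta=\kappa\ip{\nu}{\cdot}$ with $\norm{\nu}=1$ and $\kappa>0$, and put $\rho:=\rho_\nu$. For sections $Y,Y'$ of $H_\beta$ we have $Y'\rho=\kappa\ip{x}{Y'}$. By \eqref{dw}, the normal part of the derivative of $Y'$ along $Y$ is $-\kappa\ip{Y}{Y'}\nu(m)$. Hence the Hessian of $\rho$ along the $\beta$-spheres is
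\begin{equation}\label{hess}
\operatorname{Hess}_\beta\rho=\kappa B_\beta-\kappa^2\rho I.
\end{equation}
Taking traces, we find that the Laplacian of $\rho-b_\beta/\kappa$ along the $\beta$-spheres equals $-k\kappa^2(\rho-b_\beta/\kappa)$. This equation involves only derivatives along the spheres, and $\rho$ is continuous, so it holds weakly on each sphere. On a sphere of dimension $k$ and radius $1/\kappa$, its solutions are the spherical harmonics of degree one. Therefore $\operatorname{Hess}_\beta\rho=-\kappa^2(\rho-b_\beta/\kappa)I$, and \eqref{hess} gives $B_\beta=b_\beta I$.

Finally, choose $z\in Z\cap\WW_j$ with $\alpha(z)=b_\alpha$ for every simple root $\alpha$ of $G_j$. By \eqref{dw}, the map $x(m)-z(m)$ has zero derivative along the corresponding bundles $H_\alpha$. It is constant by Lemma\,\ref{lem:bracket}.
\end{proof}

A minimizer (maximizer) of $\norm{a-x}_p$ over $x\in\EE$ will be called a \emph{$p$-nearest} (\emph{$p$-farthest}) \emph{point} for $a$.

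\begin{theorem}\label{th:compact}
Let $\VV$ be a simple Euclidean Jordan algebra of rank $n\ge3$, let $1<p<q<\infty$, and let $\EE\subset\VV$ be nonempty and compact. The following statements are equivalent:
\begin{itemize}
\item[$(a)$] $\EE=c+S$ for some $c\in\VV$ and some spectral set $S$.
\item[$(b)$] Every $a\in\VV$ has a $p$-nearest point $x_1$, a $q$-nearest point $x_2$ and a $p$-farthest point $x_3$ in $\EE$ such that $a-x_1$, $a-x_2$ and $a-x_3$ pairwise operator commute.
\end{itemize}
If $(b)$ is assumed for $x_1$ and $x_2$ only, then $\conv\EE$ is a translate of a spectral set.
\end{theorem}

\begin{proof}
Assume $(a)$. If $a-c$ has distinct eigenvalues, Theorem\,\ref{th:JS} places all three residuals in $A_{a-c}$. Such points $a$ are dense, so $(b)$ follows by compactness of $\EE$.

For the converse, put $h:=h_\EE$ and $\theta:=(q-1)/(p-1)>1$. The first three steps use only $x_1$ and $x_2$.

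\emph{Step 1. If $v$ has distinct eigenvalues and $h$ is differentiable at $v$ and at $v^{[\theta]}$, then}
\begin{equation}\label{two}
\nabla h(v)-\nabla h(v^{[\theta]})\in A_v.
\end{equation}
Let $r:=v^{[1/(p-1)]}$, and let $x_1^t,x_2^t$ be the points given by $(b)$ for $a=tr$. There is $\gamma>0$ such that
\[ \norm{tr-x}_p=t\norm{r}_p-\gamma\ip{v}{x}+o(1)\quad\text{as }t\to\infty, \]
uniformly in $x\in\EE$. So every cluster point of $x_1^t$ maximizes $\ip{v}{\cdot}$ over $\EE$, which gives $x_1^t\to\nabla h(v)$. Since $r^{[q-1]}=v^{[\theta]}$, we likewise have $x_2^t\to\nabla h(v^{[\theta]})$. By $(b)$, the element $x_1^t-x_2^t$ commutes with $r-x_1^t/t$. Letting $t\to\infty$ and using $A_r=A_v$, we obtain \eqref{two}.

\emph{Step 2. Almost every orbit has a center.}
The maps $v\mapsto v^{[\theta^k]}$ are diffeomorphisms of the set of invertible elements. Hence, for almost every $v$, the function $h$ is differentiable at $v^{[\theta^k]}$ for all integers $k\ge0$. Call $u$ \emph{good} if this holds for almost every $v$ in the orbit $[u]$, and the numbers $|\lambda_i(u)|$ are distinct and nonzero. By (L4) and Fubini's theorem, almost every $u$ is good.

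Fix a good $u$ and use Section\,\ref{sec:leaves} with $\WW=\VV$. Then $M=[u]$ and $Z_m=A_m$. As $n\ge3$, we have $J=\emptyset$, and $\WW'$ is the space of traceless elements. The vectors $w_k:=u^{[\theta^k]}$ lie in $\Gamma$, and $w_k(m)=m^{[\theta^k]}$. They span $Z$, because a generalized Vandermonde matrix with distinct positive nodes and distinct exponents is invertible. Let $y(m)$ be the part of $\nabla h(m)$ tangent to $M$. By \eqref{two}, it is also the tangential part of every $\nabla h(w_k(m))$. Thus the Lipschitz function $m\mapsto h(w_k(m))$ has differential $\ip{y}{dw_k}$ almost everywhere. Proposition\,\ref{pr:rigid} gives a traceless $c(u)$ such that
\begin{equation}\label{const}
h-\ip{c(u)}{\cdot}\ \text{ is constant on the orbit of }u^{[\theta^k]}\text{ for every }k\ge0.
\end{equation}

\emph{Step 3. The centers coincide.}
If $c$ is traceless and $\ip{c}{\cdot}$ is constant on the orbit of some $b\notin\R e$, then $c=0$. To see this, place the eigenvalues of $b$ on a Jordan frame of $c$ in all possible orders.

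Let $e_1,\dots,e_n$ be the ordered Jordan frame of a good $u$. After normalization, $u^{[\theta^k]}$ converges to $e_1$ if $\lambda_1(u)+\lambda_n(u)>0$, and to $-e_n$ otherwise. Since $h$ is continuous and positively homogeneous, \eqref{const} shows that $h-\ip{c(u)}{\cdot}$ is constant on $[e_1]$ or on $[-e_n]$, respectively. These two orbits do not depend on $u$. Hence $c(u)$ takes a single value $c_+$ in the first case and a single value $c_-$ in the second.

By \eqref{const} with $k=0$ and continuity, $h-\ip{c_\pm}{\cdot}$ is constant on every orbit with $\pm(\lambda_1+\lambda_n)\ge0$. The orbit $[e_1-e_n]$ satisfies both inequalities, so $c_+=c_-=:c$. The support function of $\conv\EE-c$ is thus invariant under automorphisms, and this set is spectral. This proves the last assertion of the theorem.

\emph{Step 4. From $\conv\EE$ to $\EE$.}
Translate so that $c=0$. Let $a$ have distinct eigenvalues, and let $x_1,x_3$ be as in $(b)$. The point $x_3$ is also $p$-farthest in the spectral set $\conv\EE$. A global maximizer of $\norm{x-a}_p$ over a spectral set strongly commutes with $-a$ \cite[Theorem 4.1]{MRS}. Hence $a-x_3$ has distinct eigenvalues and the same Jordan frame as $a$. By $(b)$, it follows that $a-x_1\in A_a$.

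Let $\delta(v):=\min_{x\in\EE}\norm{v-x}_p$, and suppose that $\delta$ is differentiable at $a$. If $a\in\EE$, then $\nabla\delta(a)=0$. Otherwise, $\delta\le\norm{\cdot-x_1}_p$ with equality at $a$, so $\nabla\delta(a)$ is a multiple of $(a-x_1)^{[p-1]}\in A_a$. Thus the gradient of the Lipschitz function $\delta$ is normal to the orbits almost everywhere. It follows that $\delta$ is constant on almost every orbit, and by continuity on every orbit. Its zero set $\EE$ is therefore spectral.
\end{proof}

\begin{corollary}\label{cor:near}
Let $\VV$, $p$, $q$ and $\EE$ be as in Theorem\,\ref{th:compact}. Suppose that $\EE$ is convex, or that it is a connected real analytic submanifold without boundary. Then $\EE$ is a translate of a spectral set if and only if every $a\in\VV$ has a $p$-nearest and a $q$-nearest point whose residuals operator commute.
\end{corollary}

\begin{proof}
Only the ``if'' part for a submanifold remains. By Theorem\,\ref{th:compact}, we may assume that $\conv\EE$ is spectral. The normal bundle of $\EE$ is a connected analytic manifold of dimension $\dim\VV$. On it, consider the analytic map $(x,v)\mapsto[L_x,L_v]$. Every $v\in\VV$ is normal to $\EE$ at a maximizer $x$ of $\ip{v}{\cdot}$. This $x$ is also a maximizer over $\conv\EE$, so it commutes with $v$ \cite{RSS}. Hence the zero set of our map projects onto $\VV$. It is therefore not a null set, and the map vanishes identically.

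By \cite[Proposition 2]{JS}, $x$ and $v$ commute exactly when $v$ is orthogonal to the image of $x$ under every derivation. So every derivation is a vector field tangent to $\EE$. Thus $\EE$ is invariant under the identity component of $\operatorname{Aut}(\VV)$, and it is spectral.
\end{proof}

\begin{example}
The following sets show the role of the hypotheses in Theorem\,\ref{th:compact}.

(i) \emph{The farthest point.} Let $c$ be a traceless unit vector, and let $\EE=\{x:\norm{x}\le3,\ \norm{x-c}\ge1\}$. For $a\notin\EE$, the nearest points in $\EE$ are those in one of the two boundary spheres. Each sphere is a translate of a spectral set, so $(b)$ holds for $x_1,x_2$. But $\EE$ is not such a translate.

(ii) \emph{The second norm.} Let $\EE$ be a convex body of constant Euclidean width. For $a\notin\EE$, the Euclidean nearest and farthest points lie on one line through $a$. For $a\in\EE$, the nearest residual is zero. In both cases the two residuals commute. Such a body need not be a translate of a spectral set: its support function on the unit sphere can be $1+\epsilon\psi$, with $\psi$ any smooth odd function and $\epsilon$ small.

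(iii) \emph{The rank.} In the algebra of real symmetric $2\times2$ matrices, let $\EE$ be a Reuleaux triangle in the plane of traceless matrices. For $x\in\EE$, each $\norm{a-x}_p$ is a strictly increasing function of the Euclidean distance from $x$ to the traceless part of $a$. So $(b)$ holds as in (ii), whereas $(a)$ would force $\EE$ to be a disc.
\end{example}

\section{The converse principle for convex functions and closed convex sets}\label{sec:convex}

In this section $\VV$ is any Euclidean Jordan algebra. For an admissible subspace $\WW$, we use the notation of Section\,\ref{sec:leaves}, relative to any fixed generic element $u$.

\begin{theorem}\label{th:fun}
Let $\Theta:\VV\to(-\infty,+\infty]$ be a closed proper convex function, and suppose that the affine hull $\WW$ of its domain is a linear subspace. The following statements are equivalent:
\begin{itemize}
\item[$(a)$] For every $a\in\VV$ there is a Jordan frame that diagonalizes the solution of \eqref{reg} for all strongly convex spectral functions $F:\VV\to\R$.
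\item[$(b)$] For every $a\in\VV$, the solutions of \eqref{reg} for any two $F\in\TT$ operator commute.
\item[$(c)$] The subspace $\WW$ is admissible, and
\begin{equation}\label{form}
\Theta(v)=\ip{c}{v}+\Psi(v)+\sum_{j\in J}h_{K_j}(\pi_jv)\quad\text{for all }v\in\WW,
\end{equation}
where $c\in\WW$, the function $\Psi$ is closed, convex and constant on the leaves of $\WW$, and each $K_j$ is a nonempty closed convex subset of the round factor $\WW_j$.
\end{itemize}
If $\Theta$ is positively homogeneous, then $\Psi$ can be chosen positively homogeneous.
\end{theorem}

Let $D$ be the interior of $\dom\Theta$ in $\WW$. Differentiability of $\Theta$ will refer to its restriction to $\WW$. Statement $(b)$ enters only through the next lemma.

\begin{lemma}\label{lem:key}
Assume $(b)$. Let $v\in D$ be generic, let $x\in\WW$ be a subgradient of $\Theta$ at $v$, and let $r=\sum_ir_if_i(v)$ with $r_1>\dots>r_s$. For $t>0$, let $z_t$ minimize $\Theta-\ip{x}{\cdot}+\frac t2\norm{\cdot-r}^2$. Then
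\[ z_t\in Z_v\quad\text{and}\quad x+t(r-z_t)\in\partial\Theta(z_t). \]
\end{lemma}

\begin{proof}
By interpolation, there is $F\in\TT$ with $\nabla F(v)=r$. Take $a=x+tr$ in \eqref{reg}. The solution for the regularizer $tF$ is $v$, and the solution for $\frac t2\norm{\cdot}^2$ is $z_t$. They commute, so $z_t\in Z_v$ by \eqref{central}. The second assertion is the optimality condition for $z_t$.
\end{proof}

\begin{proof}[Proof of Theorem\,\ref{th:fun}]
The implication $(a)\Rightarrow(b)$ is clear.

$(c)\Rightarrow(a)$. For $j\in J$, let $k_j$ be the projection of $\pi_j(a-c)$ onto $K_j$. Write
\[ P_\WW(a-c)-\sum_{j\in J}k_j=b(m),\qquad b\in\overline\Gamma,\ m\in M. \]
Let $F$ be any convex spectral function, possibly extended-valued. On $\WW$, the objective of \eqref{reg} is
\[ (\Psi+F)(v)-\ip{b(m)}{v}+\sum_{j\in J}\big(h_{K_j}(\pi_jv)-\ip{k_j}{\pi_jv}\big). \]
The $j$th term of the sum is nonnegative, and it vanishes when $\pi_jv$ is a nonnegative multiple of $\pi_jb(m)$. Given $v=w(m')$ with $w\in\overline\Gamma$, replace $v$ by $w(m)$. Then set to zero its components in those round factors where $\pi_jb(m)=0$. The sum now vanishes, by \eqref{round}. The linear term has not increased, by \eqref{fan}. Neither has $\Psi+F$, which is convex, constant on leaves, and hence even in each round component. We conclude that
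\begin{equation}\label{improve}
\text{each point can be replaced by a point of $Z_m$ with no larger value in \eqref{reg}.}
\end{equation}
Since $m$ does not depend on $F$ and $Z_m\subseteq A_m$, statement $(a)$ follows.

$(b)\Rightarrow(c)$. We proceed in five steps.

\emph{Step 1. The subspace $\WW$ is admissible.}
Let $v\in D$ be a generic point of differentiability, with gradient $x\in\WW$. Then $\partial\Theta(v)=x+\WW^\perp$. Let $z\in A_v$ be small and orthogonal to $Z_v$, and apply Lemma\,\ref{lem:key} with $r=v+z$ and $t=1$. On $Z_v$, the function minimized by $z_1$ differs by a constant from $\Theta-\ip{x}{\cdot}+\frac12\norm{\cdot-v}^2$. Hence $z_1=v$ and $x+z\in\partial\Theta(v)$, that is, $z\in\WW^\perp$. This shows that $P_\WW A_v=Z_v$. So $P_\WW(v^k)$ commutes with $v$ for almost every $v\in D$. This is a polynomial identity in $v$, and therefore it holds on all of $\WW$.

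\emph{Step 2. The domain is locally a product.}
We identify $M\times\Gamma$ with an open subset of $\WW$ by (L4). The hyperplanes $w_i=w_{i'}$ cut $\Gamma$ into finitely many open convex \emph{cells}. For $w$ in a cell, $w(m)$ is generic and $Z_{w(m)}=Z_m$. Let $\sigma$ be a cell for which the open set
\[ \Omega_\sigma:=\{m\in M:w(m)\in D\text{ for some }w\in\sigma\} \]
is nonempty. For $m\in\Omega_\sigma$ and any $w\in\sigma$, Lemma\,\ref{lem:key} applies with $r=w(m)$. By (C2), the projection of $w(m)$ onto $\overline D$ lies in $Z_m$. So the gradient of the squared distance to $\overline D$ at $w(m)$ lies in $Z_m$ as well. Consequently, $m\mapsto\operatorname{dist}(w(m),\overline D)$ is locally constant on $\Omega_\sigma$.

Fix a connected component $\Omega_0$ of $\Omega_\sigma$. Since $D$ is the interior of $\overline D$, there is a nonempty open convex set $\Delta_\sigma\subseteq\sigma$ with
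\[ D\cap(\Omega_0\times\sigma)=\Omega_0\times\Delta_\sigma. \]
Consider a small ball about a point of $\overline\Omega_0\times\Delta_\sigma$. Its intersection with $D$ is convex, so it projects into a single component of $\Omega_\sigma$, namely $\Omega_0$. Therefore
\begin{equation}\label{product}
\overline D\ \text{ coincides with }\ \overline\Omega_0\times\Delta_\sigma\ \text{ near every point of }\ \overline\Omega_0\times\Delta_\sigma.
\end{equation}

\emph{Step 3. The domain restricts only the round components of $m$.}
For $j\in J$, put $D_j:=\bigcup_{t>0}t\,\pi_jD$, and define $\Omega$ by \eqref{Omega}. By \eqref{round}, $\Omega_\sigma\subseteq\Omega$. We claim that $\Omega_0=\Omega$.

Otherwise $\Omega_0$ has a boundary point in the connected set $\Omega$. Boundary points of $\Omega_0$ are not in $\Omega_\sigma$. So, by \eqref{product} and (C3), $\overline D$ has a smooth boundary point $w_0(m)$ with $m\in\Omega\cap\overline\Omega_0$ and $w_0\in\Delta_\sigma$. Let $\eta$ be its unit normal. The set $\{w(m):w\in\Delta_\sigma\}\subseteq\overline D$ is convex and open in $Z_m$. Hence $\eta\perp Z_m$, and the normal cone of $\overline D$ is $\R_+\eta$ at every point of this set.

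Write $\eta=\sum_\alpha\eta_\alpha$ with $\eta_\alpha\in H_\alpha$. By \eqref{product} and \eqref{dw}, the Fr\'echet normal cone of $\overline\Omega_0$ at $m$ is the ray spanned by $\sum_\alpha\alpha(w)\eta_\alpha$, for every $w\in\Delta_\sigma$. This ray cannot depend on $w$, and distinct roots are not proportional. So $\eta\in H_\beta$ for a single root $\beta$.

Suppose that $\beta$ belongs to a round factor $\WW_j$. Then $\eta\in\WW_j$, and $\ip{\eta}{\cdot}\le\ip{\eta}{w_0(m)}=0$ on $D$, hence on $D_j$. But $\ip{\eta}{\cdot}$ vanishes at the point $\pi_jm$ of the open set $D_j$. This is impossible.

Suppose that $\beta$ belongs to another factor. At smooth boundary points near $w_0(m)$, the unit normal is close to $\eta$ and, by the argument just given, lies in a single bundle $H_\alpha$. So it lies in $H_\beta$. By (C3), all normals at nearby boundary points lie in $H_\beta$. By \eqref{product}, so do all Fr\'echet normals of $\overline\Omega_0$ in a connected neighborhood $U$ of $m$. By (C5), the set $\overline\Omega_0\cap U$ is invariant under the flows in $U$ of the sections of $H_\alpha$, $\alpha\ne\beta$. Lemma\,\ref{lem:bracket} and (C4) give $U\subseteq\overline\Omega_0$. Then $w_0(m)$ is an interior point of $\overline D$, a contradiction. The claim follows.

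For $m\in\Omega$, the open convex set $\{w\in\Gamma:w(m)\in D\}$ thus meets each cell in a set that does not depend on $m$. Hence the whole set does not depend on $m$. Calling it $\Delta$, we have
\begin{equation}\label{domain}
D\cap(M\times\Gamma)=\Omega\times\Delta.
\end{equation}

\emph{Step 4. The form of $\Theta$ on $\Omega\times\Delta$.}
Let $m\in\Omega$ and $w,w'\in\Delta_\sigma$, and suppose that $\Theta$ is differentiable at $v=w(m)$ and at $r=w'(m)$. In Lemma\,\ref{lem:key} we have $z_t\to r$ by (C2), and $x+t(r-z_t)\to\nabla\Theta(r)$ by (C1). Therefore $\nabla\Theta(r)-\nabla\Theta(v)\in Z_m$.

By Fubini's theorem, there is a countable dense set $Q\subseteq\Delta_\sigma$ such that, for almost every $m\in\Omega$, the function $\Theta$ is differentiable at $w(m)$ for all $w\in Q$. These gradients have a common tangential part $y(m)$. Apply Proposition\,\ref{pr:rigid} with $\rho_w(m)=\Theta(w(m))$. It gives a function $\ell_\sigma$ of the form \eqref{ell} such that $(\Theta-\ell_\sigma)(w(m))$ is independent of $m\in\Omega$ for $w\in Q$. By continuity in $w$, the same holds for all $w\in\Delta\cap\overline\sigma$.

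If $w\in\Delta$ lies in the closures of two cells $\sigma$ and $\sigma'$, then $\ell_\sigma-\ell_{\sigma'}$ is constant on $\{w(m):m\in\Omega\}$. This set is a product, and its projection to $\WW'$ has affine hull $\WW'$. So the two vectors $c$ agree, and the two functions $h_j$ differ by a multiple of the norm. Thus $\ell_\sigma-\ell_{\sigma'}$ depends only on $w$. Since $\Delta$ is connected, one function $\ell$ serves all cells:
\begin{equation}\label{split}
\Theta(w(m))=\ell(w(m))+g(w)\quad\text{for }m\in\Omega,\ w\in\Delta.
\end{equation}
The function $g$ is convex, because $\ell(w(m))$ is linear in $w\in\Gamma$.

\emph{Step 5. The summands can be made convex.}
Fix $j\in J$. Let $g$ be differentiable at $w\in\Delta$, with derivative $\tau$ in the direction $\nu_j$. Let $m\in\Omega$, put $\zeta_0:=\nu_j(m)$, and take $\xi\in\partial\Theta(w(m))$. By \eqref{split}, $\ip{\xi}{\zeta_0}=h_j(\zeta_0)+\tau$. Now change the $j$th component of $m$ so that $\zeta_0$ becomes another unit vector $\zeta\in D_j$. The subgradient inequality gives $h_j(\zeta)+\tau\ge\ip{\xi}{\zeta}$. As $\zeta_0$ is an arbitrary unit vector of $D_j$, the function $h_j+\tau\norm{\cdot}$ is a supremum of linear functions on $D_j$, and so it is convex.

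Choose two non-parallel unit vectors of $D_j$. Their midpoint has norm $\gamma\in(0,1)$, so convexity at this midpoint bounds $\tau$ from below. Let $\tau_j$ be the infimum of all the slopes $\tau$. Replace $h_j$ by $h_j+\tau_j\norm{\cdot}$ and $g$ by $g-\tau_j\ip{\cdot}{\nu_j}$. Then \eqref{split} still holds, $h_j$ is convex on $D_j$, and $g$ is nondecreasing in the direction $\nu_j$. The closure of $h_j$ is the support function of a nonempty closed convex set $K_j\subseteq\WW_j$.

By \eqref{domain} and the convexity of $D$, the same midpoint shows that $\Delta$ is preserved when the coordinate $\ip{w}{\nu_j}$ is multiplied by $\gamma$. By iteration and convexity, the factor $\gamma$ may be replaced by any number in $(0,1]$.

Having done this for all $j\in J$, fix $m_0\in\Omega$ and put
\[ Y:=\{v\in\WW:\pi_jv\text{ is a positive multiple of }\nu_j(m_0)\text{ for all }j\in J\}. \]
The function $\ell$ is linear on $Y$. Let $\Psi_0$ be the closure of the convex function $(\Theta-\ell)|_{D\cap Y}$. The points of $\Omega\times\Delta$ are dense in $D\cap Y$. Hence the last two paragraphs and lower semicontinuity show that $\Psi_0$ is nondecreasing on $\overline Y$ in each direction $\nu_j(m_0)$. For $v\in\WW$, let $v^\sharp\in\overline Y$ be obtained by replacing each $\pi_jv$, $j\in J$, with $\norm{\pi_jv}\nu_j(m_0)$. Then $\Psi(v):=\Psi_0(v^\sharp)$ is closed and convex. It is positively homogeneous if $\Theta$ is.

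The interior of $\dom\Psi$ meets $M\times\Gamma$ in $M\times\Delta$, where $\Psi(w(m))=g(w)$. For $w\in\overline\Gamma$ and $w_0\in\Delta$, the value $\Psi(w(m))$ is determined by the restriction of $g$ to the segment from $w_0$ to $w$, by (C1). So $\Psi$ is constant on all leaves. Finally, both sides of \eqref{form} are closed convex functions on $\WW$. By \eqref{domain} their domains have the same interior, and by \eqref{split} they agree on a dense subset of it. Hence they are equal.
\end{proof}

We now return to problem \eqref{shifted}, which is dual to \eqref{reg} when $\Theta$ is a support function.

\begin{theorem}\label{th:sets}
Let $C\subseteq\VV$ be nonempty, closed and convex, and let $\WW$ be the orthogonal complement of its lineality space. The following statements are equivalent:
\begin{itemize}
\item[$(a)$] For every $a\in\VV$ there is a Jordan frame that diagonalizes $a-x$ whenever $x$ minimizes $F(a-\cdot)$ over $C$ for some strictly convex spectral function or norm $F$.
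\item[$(b)$] For every $a\in\VV$, the minimizers of $F(a-\cdot)$ over $C$ for any two $F\in\TT$ have operator commuting residuals.
\item[$(c)$] The subspace $\WW$ is admissible, and $C$ is the closure of
\[ \WW^\perp+c+S+\sum_{j\in J}K_j, \]
where $c\in\WW$, the set $S$ is a closed convex union of leaves of $\WW$, and each $K_j$ is a closed convex subset of the round factor $\WW_j$.
\end{itemize}
\end{theorem}

\begin{proof}
The affine hull of $\dom h_C$ is $\WW$. Let $F$ be a finite convex spectral function, let $x$ minimize $F(a-\cdot)$ over $C$, and put $r:=a-x$. The Fenchel inequality gives
\[ h_C(v)-\ip{a}{v}+F^*(v)\ge-F(r)\quad\text{for all }v\in\VV. \]
Equality holds exactly when $v\in\partial F(r)$ and $v$ is normal to $C$ at $x$. Such a $v$ exists, by the optimality of $x$. Thus problem \eqref{reg}, with $\Theta=h_C$ and the spectral regularizer $F^*$, has solutions, and they all lie in $\partial F(r)$.

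The implication $(a)\Rightarrow(b)$ is clear. Assume $(b)$. For $F\in\TT$, the dual solution is $\nabla F(r)\in A_r$. Since $\TT$ is closed under conjugation, $h_C$ satisfies statement $(b)$ of Theorem\,\ref{th:fun}. So \eqref{form} holds with $\Psi=h_S$ on $\WW$, for a closed convex set $S\subseteq\WW$. Let $b\in\overline\Gamma$. By \eqref{fan}, we have $b(m)\in S$ if and only if $\ip{b}{w}\le\Psi(w)$ for all $w\in\overline\Gamma$. This condition does not involve $m$, so $S$ is a union of leaves. Comparing support functions, we obtain $(c)$.

Assume $(c)$. By \eqref{fan}, $h_S$ is constant on leaves, so $h_C$ has the form \eqref{form}. By \eqref{improve}, there is $m\in M$, depending only on $a$, such that for each $F$ some dual solution $v$ lies in $Z_m$. Let $F$ be a strictly convex spectral function or norm. Since $v\in\partial F(r)$, the elements $v$ and $r$ strongly commute \cite{Baes}, and $\lambda_i(r)>\lambda_k(r)$ implies $\lambda_i(v)>\lambda_k(v)$ \cite[Lemma 1]{JS}. Hence $r\in A_v\subseteq A_m$, which proves $(a)$.
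\end{proof}

By Example\,\ref{ex:V}, both theorems take a short form when $\WW=\VV$ is simple and $n\ge3$.

\begin{corollary}\label{cor:simple}
Let $\VV$ be simple of rank at least three.
\begin{itemize}
\item[(i)] A closed proper convex function whose domain has nonempty interior satisfies statement $(a)$ of Theorem\,\ref{th:fun} if and only if it is the sum of a linear function and a spectral function.
\item[(ii)] A nonempty closed convex set containing no line satisfies statement $(a)$ of Theorem\,\ref{th:sets} if and only if it is a translate of a spectral set.
\item[(iii)] A closed convex pointed cone satisfies that statement if and only if it is spectral.
\end{itemize}
\end{corollary}

\begin{proof}
Here $\WW=\VV$, $J=\emptyset$, and the leaves are the orbits. This gives (i) and (ii). If the cone in (iii) equals $c+S$, then it is the recession cone of $S$, which is invariant under automorphisms.
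\end{proof}

\begin{example}
Proper admissible subspaces cover the singular value setting. Let $\VV$ be the algebra of Hermitian matrices of order $k+k'$ with $2\le k\le k'$, and let $\WW\cong\mathbb C^{k\times k'}$ consist of the matrices $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. Odd powers of such a matrix lie in $\WW$ and even powers are orthogonal to $\WW$, so $\WW$ is admissible. The leaves are the sets of matrices $X$ with prescribed singular values. The group $G$ consists of the signed permutations of $k$ letters, so $J=\emptyset$. Thus, in Theorem\,\ref{th:fun}, the functions with this $\WW$ are exactly the sums of a real linear function of $X$ and a unitarily invariant closed convex function of $X$ whose domain has interior points.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Proposition\,\ref{pr:iso}]
Near a generic $v\in\WW$, no multiple eigenvalue can split within $\WW$, because $s$ is maximal. So $f_i$ is given there by the functional calculus of a locally constant function. Hence $f_i$ and $\mu_i(v)=\ip{v}{f_i(v)}/\tr f_i(v)$ are real analytic on the set of generic elements. Let $\VV=\bigoplus_{i\le k}\VV_{ik}$ be the Peirce decomposition with respect to $f_1(v),\dots,f_s(v)$. By \cite[Section 3]{SS}, for $w\in\R^s$ the derivative of $\sum_iw_if_i$ at $v$ is the restriction to $\WW$ of the operator $T_w$ given by
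\begin{equation}\label{Tw}
T_w=0\ \text{ on }\VV_{ii},\qquad T_w=\frac{w_i-w_k}{\mu_i(v)-\mu_k(v)}\,I\ \text{ on }\VV_{ik}\quad(i<k).
\end{equation}
It follows that $d\mu_i(z)=\ip{z}{f_i(v)}/\tr f_i(v)$.

By admissibility and \eqref{central}, $P_\WW A_v=\WW\cap A_v=Z_v$. The dimension of the first space is lower semicontinuous in $v$, and that of the second is upper semicontinuous. So this dimension is locally constant. The kernel of $d\mu$ at $v$ is the orthogonal complement of $Z_v$ in $\WW$, and its image is
\[ \Lambda_v:=\Big\{w\in\R^s:\sum_iw_if_i(v)\in\WW\Big\}. \]
By the constant rank theorem, $M$ is an analytic submanifold with normal spaces $Z_m$. It is clearly compact. The same theorem shows that $\mu$ maps a neighborhood of $v$ onto a submanifold of dimension $\dim\Lambda_v$, with tangent spaces $\Lambda_{v'}$. This submanifold contains the image of a neighborhood of $v$ in $Z_v$, which is a neighborhood of $\mu(v)$ in the linear space $\Lambda_v$. Hence $\Lambda_{v'}=\Lambda_v$ for $v'$ near $v$. Thus $\Lambda_m=\Lambda_u$ on $M$, which says that $Z_m=\{w(m):w\in Z\}$.

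Let $w\in Z$, and let $X$ be tangent to $M$ at $m$. The vector $dw(X)=T_wX$ lies in $\WW$ and is orthogonal to $A_m$, so it is tangent to $M$. The operators $T_w$ are symmetric and commute. By \eqref{Tw}, their joint eigenvalues belong to a fixed finite set of linear forms on $Z$. So their joint eigenspaces in $TM$ have constant dimension and form analytic subbundles $H_\alpha$. Finally, $u(m)=m$, which gives $\alpha(u)=1$.
\end{proof}

\begin{proof}[Proof of Lemma\,\ref{lem:bracket}]
In both cases the reflections $R_\alpha$, $\alpha\in\Pi$, generate $G_j$. This is standard for the simple roots. Suppose that $\Pi$ omits only $\beta$. Since $G_j$ is irreducible and has more than one root, some root $\alpha\ne\beta$ is not orthogonal to $\beta$. Then $R_\alpha R_\beta R_\alpha=R_\gamma$ with $\gamma\ne\beta$, and so $R_\beta=R_\alpha R_\gamma R_\alpha$.

Call two points of $M_j$ equivalent if they are joined by a chain of $\alpha$-spheres with $\alpha\in\Pi$. Let $\Pi'\supseteq\Pi$ be the set of roots $\gamma$ such that every $\gamma$-sphere lies in one equivalence class. Take $\alpha\in\Pi$ and $\gamma\in\Pi'$. The diffeomorphism $\iota_\alpha$ moves each point within its class. Differentiating the identity in (L2) and using \eqref{dw}, we see that $\iota_\alpha$ maps the $\gamma$-spheres onto the $\gamma'$-spheres, where $\ker\gamma'=R_\alpha\ker\gamma$. Hence $\gamma'\in\Pi'$.

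In a finite group generated by a set of reflections, every reflection is conjugate to one of the generators. So $\Pi'$ contains all roots of $G_j$. The corresponding bundles span $TM_j$, so the classes are open, and there is only one class. The lemma now follows from (C4), applied to the analytic vector fields obtained by projecting constant vectors onto the bundles $H_\alpha$, $\alpha\in\Pi$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS} A.\,A. Agrachev and Yu.\,L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\bibitem{Baes} M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, Linear Algebra Appl. 422 (2007), 664--700.

\bibitem{Besnard} F. Besnard, Noncommutative ordered spaces: examples and counterexamples, arXiv:1312.2442.

\bibitem{Bony} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, Ann. Inst. Fourier 19 (1969), 277--304.

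\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{BW} L.\,J. Bunce and J.\,D.\,M. Wright, Quantum measures and states on Jordan algebras, Comm. Math. Phys. 98 (1985), 187--202.

\bibitem{DT} M. Dajczer and R. Tojeiro, Commuting Codazzi tensors and the Ribaucour transformation for submanifolds, Results Math. 44 (2003), 258--278.

\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Clarendon Press, Oxford, 1994.

\bibitem{Gleason} A.\,M. Gleason, Measures on the closed subspaces of a Hilbert space, J. Math. Mech. 6 (1957), 885--893.

\bibitem{Gowda} M.\,S. Gowda, Optimizing certain combinations of spectral and linear/distance functions over spectral sets, arXiv:1902.06640.

\bibitem{GJ} M.\,S. Gowda and J. Jeong, Commutation principles in Euclidean Jordan algebras and normal decomposition systems, SIAM J. Optim. 27 (2017), 1390--1402.

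\bibitem{HL} E. Heintze and X. Liu, Homogeneity of infinite dimensional isoparametric submanifolds, Ann. of Math. 149 (1999), 149--181.

\bibitem{JS} J. Jeong and D. Sossa, Commutation principles for nonsmooth variational problems on Euclidean Jordan algebras, arXiv:2403.09578.

\bibitem{MRS} P.\,G. Massey, N.\,B. Rios and D. Sossa, Commutation principles for optimization problems involving strictly Schur-convex functions in Euclidean Jordan algebras, arXiv:2504.19780.

\bibitem{NP} V. Noferini and F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

\bibitem{PT} R.\,S. Palais and C.-L. Terng, \emph{Critical Point Theory and Submanifold Geometry}, Lecture Notes in Math. 1353, Springer, Berlin, 1988.

\bibitem{RSS} H. Ram\'irez, A. Seeger and D. Sossa, Commutation principle for variational problems on Euclidean Jordan algebras, SIAM J. Optim. 23 (2013), 687--694.

\bibitem{Rock} R.\,T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

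\bibitem{SU} M.\,H.\,H. Schoot Uiterkamp, A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra, Math. Oper. Res. 50 (2025).

\bibitem{SS} D. Sun and J. Sun, L\"owner's operator and spectral functions in Euclidean Jordan algebras, Math. Oper. Res. 33 (2008), 421--445.

\bibitem{Terng85} C.-L. Terng, Isoparametric submanifolds and their Coxeter groups, J. Differential Geom. 21 (1985), 79--107.

\bibitem{Terng86} C.-L. Terng, Convexity theorem for isoparametric submanifolds, Invent. Math. 85 (1986), 487--492.

\bibitem{Wang} R.\,T. Wang, Matrix nearness problems via Lie algebra, arXiv:2611.28046.

\end{thebibliography}

\end{document}
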